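# How Much Compression Does a Margin Buy? A Sharp Depth Threshold for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is a *lossless maximal compressor* (LMC) of its training set if its scores keep all the information that the features hold about the label, and nothing else. Nikolaou, Reeve and Brown showed that on noiseless data the LMCs are, up to a relabelling of the scores, the models whose margins all equal 1. We determine how far this extends to a margin $\gamma<1$ for ensembles of decision trees.

Let $n$ examples be separated with margin $\gamma\in[1/3,1)$ by a vote of stumps, and allow any number of trees of depth $k=\Theta(\ln\ln n)$, with any weights. In the worst case, the best lossless ensemble retains

$$\tfrac12\Big(\ln\ln n-k\ln\tfrac{1+\gamma}{1-\gamma}\Big)_+ +o(\ln\ln n)$$

nats of irrelevant information. Above the resulting depth threshold, the irrelevant information tends to zero. At a fixed depth $k$, the threshold for compression is $1-\gamma\asymp(\ln\ln n/\ln n)^{1/k}$, so no constant margin below 1 suffices.

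## 1 Introduction

Margin theory favours models that classify their training data correctly and confidently [5]. The information bottleneck principle favours models that discard whatever is irrelevant to the label [3]. Nikolaou, Reeve and Brown [1] proved that the two ideals coincide on noiseless data when every function is available as a model. They also reported that boosted trees of depth 6 move towards this common ideal during training. An ensemble of shallow trees, however, generally cannot give every example margin 1. The natural strengthening of their theorem would say that a large margin permits almost maximal compression.

In this paper we find the limits of that statement. At any fixed depth it is false: margin 0.99 is compatible with unbounded irrelevant information in *every* lossless ensemble. It becomes true at depth of order $\ln\ln n$. For $\gamma\ge1/3$ we locate the threshold at

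$$k=\frac{\ln\ln n}{\ln\frac{1+\gamma}{1-\gamma}}$$

and determine the leading term of the trade-off below it. The lower bounds apply to every learning algorithm and any number of boosting rounds.

To our knowledge, this trade-off has not been studied before. The best earlier upper bound comes from sparse voting: $O(\gamma^{-2}\ln n)$ voters separate the data [4, 5], which leaves at most $\ln\ln n+O_\gamma(1)$ nats. Lower bounds on the number of voters [4, 6] do not bound information, since a sum of many trees can be almost constant. Equality of all training margins has been studied for support vector machines on random high-dimensional features [7, 8]. Nikolaou [2] recently revised the framework of [1]. The quantity we study is the training-set version of the *excess complexity* defined there.

Several of our tools come from complexity theory. Random conjunctions were used for approximate majority by Ajtai [14], and Viola [15] proved related lower bounds for DNFs. Lowering the degree of a polynomial by exposing a maximal family of disjoint monomials follows Razborov and Viola [9]. Tracking the degree under restrictions at several scales follows [10, 11]. We also need a polynomial Littlewood–Offord inequality [9, 10], whose optimal dependence on the number of monomials is due to Grebennikov [12]. We derive the version we need, for biased bits and growing degree, from the influence bound of [12, 13].

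## 2 Background

### 2.1 Binary classification with tree ensembles

A dataset $\mathcal S$ is a list of $n$ pairs $(\mathbf x,y)$, with repetitions allowed. Here $\mathbf x$ is a real feature vector and $y\in\{-1,1\}$. A *stump* is a $\pm1$-valued function that compares one feature with a threshold. A *depth-$k$ tree* evaluates at most $k$ stumps adaptively and outputs a real number. A *depth-$k$ ensemble* is a finite linear combination of such trees.

Any function of $k$ stumps is a depth-$k$ tree. On binary features, a depth-$k$ ensemble is a polynomial of degree at most $k$. All polynomials in binary variables are taken to be real and multilinear.

### 2.2 Information theory

Let $(X,Y)$ be a uniformly random example from $\mathcal S$, and let $F=f(X)$ be the score of a model $f$. Entropy $H_{\mathcal S}$ and mutual information $I_{\mathcal S}$ are measured in nats. Rescaling $f$ into $[-1,1]$ changes neither, so we do not normalize.

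Following [1], $\mathcal S$ is *noiseless* if $X$ determines $Y$. The model $f$ is *lossless* if $I_{\mathcal S}(F;Y)=I_{\mathcal S}(X;Y)$. On noiseless data this means that examples with different labels never share a score, as is the case when the training error is zero. A lossless model is an *LMC* if also $I_{\mathcal S}(F;X)=I_{\mathcal S}(F;Y)$.

### 2.3 Margins

We say that $\mathcal S$ *has margin* $\gamma>0$ if some distribution $\nu$ on stumps satisfies $y\,\mathbb E_{h\sim\nu}h(\mathbf x)\ge\gamma$ on every example. Such a dataset is noiseless. For $\gamma<1$ we write

$$p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2,\qquad \lambda=\frac pq,\qquad \alpha=\frac12\ln\lambda .$$

Thus a stump drawn from $\nu$ errs on any given example with probability at most $q$.

## 3 Lossless compression & non-maximal margins

### 3.1 The distance from lossless maximal compression

Proofs that are not given in this section appear in the Supplementary Material.

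**Definition 1 (Irrelevant information).** The *irrelevant information* of $f$ on $\mathcal S$ is

$$I_{\mathcal S}(F;X)-I_{\mathcal S}(F;Y)=H_{\mathcal S}(F\mid Y).$$

For a lossless model, this is its horizontal distance from the LMC point on the unnormalized information plane.

**Definition 2 (Compression gap).** Let

$$\Delta_k(n,\gamma)=\max_{\mathcal S}\ \min_f\ H_{\mathcal S}(F\mid Y).$$

The maximum is over datasets with $n$ examples, margin $\gamma$ and any number of features. The minimum is over lossless depth-$k$ ensembles.

The gap is the best guarantee on compression that can be deduced from the margin. It is non-increasing in $k$ and in $\gamma$. Theorem 1 of [1] gives $\Delta_k(n,1)=0$.

### 3.2 Margins below 1: The equivalence is not stable

**Theorem 1.** *There is an absolute constant $C$ such that for all $n\ge2$, $k\ge1$ and $\gamma\in[1/3,1)$,*

$$\Delta_k(n,\gamma)\ \ge\ \frac12\ln\rho-\frac{Ck}{\ln(k+1)},\qquad\text{where}\quad \rho=\frac{\ln n}{\lambda^k\ln\lambda}.$$

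In the dataset behind this bound, one feature predicts the label on almost all examples. On the rest, nearly all the other features contradict it. A lossless ensemble must recognize every one of these exceptions, and this forces its score to fluctuate on the ordinary examples too.

### 3.3 Deep trees: The exact trade-off

**Theorem 2.** *Fix $\gamma\in(0,1)$ and $\kappa>0$, and let $k=(\kappa+o(1))\ln\ln n$. Every dataset with $n$ examples and margin $\gamma$ has an ensemble of $(\ln n)^{O(1)}$ depth-$k$ trees with zero training error and*

$$H_{\mathcal S}(F\mid Y)\le\Big(\big(\tfrac12-\alpha\kappa\big)_++o(1)\Big)\ln\ln n .$$

*If $\alpha\kappa>1/2$, then $H_{\mathcal S}(F\mid Y)=o(1)$. These bounds are uniform over datasets.*

All the trees begin with the same small pilot vote, which guesses the label and estimates the margin of the example. Their remaining levels look for evidence that the guess is wrong. The margin estimate is used to centre this evidence, so that when the guess is right the contributions of different trees largely cancel.

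The two bounds meet, which is our main result.

**Theorem 3.** *Fix $\gamma\in[1/3,1)$ and $\kappa>0$, and let $k=(\kappa+o(1))\ln\ln n$. Then*

$$\lim_{n\to\infty}\frac{\Delta_k(n,\gamma)}{\ln\ln n}=\big(\tfrac12-\alpha\kappa\big)_+ .$$

*Moreover, $\Delta_k(n,\gamma)\to\infty$ if $\kappa<1/\ln\lambda$, and $\Delta_k(n,\gamma)\to0$ if $\kappa>1/\ln\lambda$.*

*Proof.* In Theorem 1 we have $\frac12\ln\rho=\frac12\ln\ln n-\alpha k+O_\gamma(1)$ and $k/\ln(k+1)=o(\ln\ln n)$. Theorem 2 gives the upper bounds. ∎

In other words, each level of depth removes asymptotically $\alpha$ nats until none are left. The rate $\alpha=\frac12\ln\frac{1-q}q$ is also the weight that AdaBoost gives a base learner with error $q$.

Below the threshold, the margins are already almost perfect. A majority of $k$ stumps drawn from $\nu$ errs with probability at most $(1-\gamma^2)^{k/2}$. Hence the maximum-margin vote of $\pm1$-valued depth-$k$ trees has minimum margin $1-o(1)$. On the datasets of Theorem 1, it nevertheless retains $\Omega(\ln\ln n)$ nats.

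For $\gamma<1/3$, monotonicity and Theorem 2 still place the transition between depths $\ln\ln n/\ln2$ and $\ln\ln n/\ln\lambda$.

### 3.4 Shallow trees: How close to 1 must the margin be?

**Theorem 4.** *Fix $k\ge1$, and let $\varepsilon_n=(\ln\ln n/\ln n)^{1/k}$.*

- *If $(1-\gamma_n)/\varepsilon_n\to0$, then $\Delta_k(n,\gamma_n)\to0$.*
- *If $(1-\gamma_n)/\varepsilon_n\to\infty$, then $\Delta_k(n,\gamma_n)\to\infty$.*

At a fixed depth, then, margins guarantee compression only in a shrinking window around 1. For stumps we can also evaluate the gap at every constant margin.

**Proposition 1.** *For every fixed $\gamma\in(0,1)$, we have $\Delta_1(n,\gamma)=\ln\ln n+O_\gamma(1)$.*

So the classical sparse vote is a worst-case optimal compressor among ensembles of stumps, up to an additive constant. Table 1 collects the results.

| Depth | Margin | Compression gap |
|---|---|---|
| any | $\gamma=1$ | $0$, by [1] |
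| $1$ | fixed $\gamma<1$ | $\ln\ln n+O_\gamma(1)$ |
| fixed $k$ | $1-\gamma\ll(\ln\ln n/\ln n)^{1/k}$ | tends to $0$ |
| fixed $k$ | $1-\gamma\gg(\ln\ln n/\ln n)^{1/k}$ | tends to $\infty$ |
| $\kappa\ln\ln n$, $0<\kappa<1/\ln\lambda$ | fixed $\gamma\in[1/3,1)$ | $(\frac12-\alpha\kappa+o(1))\ln\ln n$ |
| $\kappa\ln\ln n$, $\kappa>1/\ln\lambda$ | fixed $\gamma\in(0,1)$ | tends to $0$ |

*Table 1: Worst-case irrelevant information of the best lossless ensemble.*

## 4 Discussion

For unrestricted models, maximizing the margins and compressing the data are the same task [1]. For tree ensembles they need different depths. On data with a fixed margin:

- any depth tending to infinity drives the margins to 1;
- approaching the LMC point takes depth $\Theta(\ln\ln n)$ in the worst case;
- reaching it exactly can take depth $\Omega(\ln n)$ (Remark 1 below).

Our results concern exact scores, as do the definitions and the theorem of [1]. The experiments of [1] bin the scores, and coarse binning can hide the gap entirely: the sign of any model with zero training error is an LMC [2]. We make no claim about test error.

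Two constants remain open. For $\gamma<1/3$ we conjecture that Theorem 2 is still sharp, but our lower bound uses $\lambda\ge2$. For fixed $\gamma$ and fixed $k\ge2$, we have shown only that the coefficient of $\ln\ln n$ lies between $1/2$ and $1$.

## References

1. N. Nikolaou, H. Reeve, G. Brown. Margin maximization as lossless maximal compression. arXiv:2001.10318 (2020).
2. N. Nikolaou. What interpolators store and what they express. arXiv:2611.23630 (2026).
3. N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. arXiv:physics/0004057 (2000).
4. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121 (1995).
5. R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics* 26 (1998).
6. A. Grønlund, K. G. Larsen, A. Mathiasen. Optimal minimal margin maximization with boosting. arXiv:1901.10789 (2019).
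7. D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. arXiv:2009.10670 (2020).
8. N. Ardeshir, C. Sanford, D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. arXiv:2105.14084 (2021).
9. A. Razborov, E. Viola. Real advantage. *ACM Transactions on Computation Theory* 5 (2013).
10. R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. arXiv:1507.00829 (2015).
11. P. Harsha, S. Srinivasan. On polynomial approximations to AC⁰. arXiv:1604.08121 (2016).
12. A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708 (2026).
13. OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math (2026).
14. M. Ajtai. Σ¹₁-formulae on finite structures. *Annals of Pure and Applied Logic* 24 (1983).
15. E. Viola. On approximate majority and probabilistic time. *Computational Complexity* 18 (2009).

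## 5 Supplementary Material

### A. Proofs

#### A1. Anti-concentration tools

We use the following theorem of [13]. A polynomial threshold function $g$ of degree at most $D\ge1$ on $\{0,1\}^r$ satisfies

$$\sum_i\Pr[g(x)\ne g(x^i)]\le8D\sqrt r .$$

Here $x$ is uniform, and $x^i$ is $x$ with bit $i$ flipped.

Call $V\subseteq\{0,1\}^r$ a *$k$-variety* if it is the common zero set of finitely many polynomials $Q_l$ of degree at most $k$. Put $\delta_i(V)=\Pr[x\in V,\ x^i\notin V]$. Applying the theorem to the sign of $\sum_lQ_l^2-\epsilon$, for small $\epsilon>0$, gives

$$\sum_i\delta_i(V)\le8k\sqrt r. \tag{1}$$

Up to the constant, (1) is also proved in [12].

**Lemma 1.** *If $V$ is a $k$-variety and $N=\Pr[x\notin V]$, then $\sum_i\delta_i(V)\le64k\sqrt r\,N$.*

*Proof.* Assume $N>0$, and let $m=\lceil1/(4N)\rceil$. Let $V'$ be the intersection of $m$ independent uniformly random translates $V\oplus u$. It is again a $k$-variety. Write $\delta_i=\delta_i(V)$, so that $\delta_i\le N$. Then

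$$\mathbb E\,\delta_i(V')=(1-N)^m-(1-N-\delta_i)^m\ge m\delta_i\big(1-2N(m-1)\big)\ge m\delta_i/2 .$$

Sum over $i$ and apply (1) to $V'$. ∎

**Lemma 2.** *For each $k\ge1$ there are an integer $r_0$, a number $\eta\in(0,1)$ and a random vector $W\in\{0,1\}^{r_0}$ such that $\ln(r_0/\eta)=O(k/\ln(k+1))$ and*

$$\Pr[W\neq0,\ Q(W)\ne0]\ge\eta$$

*for every polynomial $Q$ of degree at most $k$ with $Q(0)\ne0$.*

*Proof.* Let $m=\lceil\frac12\log_2(k+1)\rceil$. Set $r_m=1$, and $r_i=(128k\,r_{i+1})^2$ for $0\le i<m$. Then $r_0\le(128k)^{2^{m+1}}$. Put $\eta=2^{-k/m}/3$. The bound on $\ln(r_0/\eta)$ follows.

Choose a uniformly random chain $[r_0]=J_0\supset\dots\supset J_m$ with $|J_i|=r_i$. Let $W_i$ be uniform among the vectors supported in $J_i$. Let $W=W_i$ for a uniformly random $i\in\{0,\dots,m-1\}$.

Let $Q_i$ be $Q$ with the variables outside $J_i$ set to zero. It is a nonzero polynomial, and we call its degree $D_i$.

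Fix $J_i$. For $I\subseteq J_i$, let $V_I$ be the set of $x\in\{0,1\}^{J_i}$ such that $Q_i(x\oplus u)=0$ for every $u$ supported in $I$. This is a $k$-variety. Let $N(I)$ be the measure of its complement. For $j\notin I$ we have $N(I\cup\{j\})=N(I)+\delta_j(V_I)$.

If $|I|\le r_i/2$, Lemma 1 shows that adding a random new element multiplies $N(I)$, in expectation, by at most $1+128k/\sqrt{r_i}=1+1/r_{i+1}$. Adding $r_{i+1}$ elements one at a time gives

$$\mathbb E[N(J_{i+1})\mid J_i]\le e\,N(\emptyset)=e\Pr[Q(W_i)\ne0\mid J_i].$$

Now expand $Q_i$ in the variables of $J_{i+1}$, and consider the coefficient of a top-degree monomial of $Q_{i+1}$. It is a nonzero polynomial in the remaining variables, of degree at most $D_i-D_{i+1}$. A nonzero polynomial of degree at most $D$ is nonzero on at least a $2^{-D}$ fraction of the cube. Hence $N(J_{i+1})\ge2^{-(D_i-D_{i+1})}$.

The differences $D_i-D_{i+1}$ sum to at most $k$. By convexity,

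$$\Pr[Q(W)\ne0]\ge\frac1{em}\,\mathbb E\sum_{i<m}2^{-(D_i-D_{i+1})}\ge\frac{2^{-k/m}}e .$$

Finally, $\Pr[W=0]\le2^{-(128k)^2}\le(\frac1e-\frac13)2^{-k/m}$. ∎

**Lemma 3.** *Let $Z=(Z_1,\dots,Z_s)$ consist of independent blocks of bits, and let $P$ have degree at most $k$. Suppose that $\Pr_{Z_j}[P\ne0]\ge\sigma>0$ for every $j$ and every assignment to the other blocks. Then*

$$\Pr[P(Z)=0]\le K_k/\sqrt{s\sigma},$$

*where $K_k\ge2$ depends only on $k$ and $\ln K_k=O(k/\ln(k+1))$.*

*Proof.* Take $r_0,\eta,W$ from Lemma 2. Put $L=\lceil r_0\ln(2/\eta)\rceil$ and $a=\eta/(4r_0L)$.

*Step 1: if $s\sigma\ge1$, then $N:=\Pr[P(Z)\ne0]\ge a$.*

For $1\le\ell\le r_0$, start from a point $z$ and resample each block independently with probability $\ell/r_0$. Let $g_\ell(z)$ be the probability that $P$ is nonzero at the result. We claim that

$$P(z)\ne0\ \Longrightarrow\ \max_\ell g_\ell(z)\ge\eta. \tag{2}$$

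To see this, draw a fresh copy $Z'$ of $Z$ and independent uniform colours $c(j)\in[r_0]$. Define

$$Q(w)=P\big((z_j+w_{c(j)}(Z_j'-z_j))_{j\le s}\big).$$

This polynomial has degree at most $k$, and $Q(0)\ne0$. Averaging Lemma 2 over $Z'$ and $c$ gives $\sum_{\ell\ge1}\Pr[|W|=\ell]\,g_\ell(z)\ge\eta$, which proves (2).

Define $g_{\ell,j}(z)$ like $g_\ell(z)$, but conditionally on block $j$ being resampled. It does not depend on $z_j$, and $\mathbb E\,g_{\ell,j}(Z)=N$. Call $j$ *critical at $z$* if $\sum_\ell g_{\ell,j}(z)\le2r_0N$.

By Markov's inequality, $j$ is critical at $Z$ with probability at least $1/2$. This event depends only on the other blocks, so

$$\Pr[j\text{ is critical at }Z,\ P(Z)\ne0]\ge\sigma/2 .$$

Summing over $j$, we find a point $z$ with $P(z)\ne0$ and at least $1/(2N)$ critical blocks.

Suppose $N<a$. Then we can select $L$ of these blocks. Either none of them is resampled or at least one is, so for every $\ell$,

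$$g_\ell(z)\le(1-1/r_0)^L+L\cdot2r_0N<\eta .$$

This contradicts (2).

*Step 2: the general case.*

Put $K_k=16k/a$. The lemma is trivial if $s\sigma<2$. Otherwise, partition the blocks into $r=\lfloor s/\lceil1/\sigma\rceil\rfloor\ge s\sigma/4$ groups, each containing at least $1/\sigma$ blocks. By Step 1, resampling any one group makes $P$ nonzero with probability at least $a$, whatever the values of the others.

Draw two independent copies of $Z$, and let $w\in\{0,1\}^r$ select which copy supplies each group. Then $P$ becomes a polynomial of degree at most $k$ in $w$. Apply (1) to its zero set and average over the two copies:

$$r\,a\Pr[P(Z)=0]\le8k\sqrt r .$$

Since $r\ge s\sigma/4$, the lemma follows. ∎

#### A2. The hard datasets

Let $\gamma\ge1/3$, so that $\lambda\ge2$. Set

$$b=\Big\lfloor\frac{\ln n}{2\ln(2e\lambda)}\Big\rfloor,\qquad t=\lfloor b/k\rfloor,\qquad d=\lceil\lambda b\rceil+t,$$

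and assume $b\ge k$. Then $d\le\lambda b+2t\le\lambda b(1+1/k)\le2\lambda b$.

The features are $\mathbf x=(x_0,\dots,x_d)\in\{-1,1\}^{d+1}$. For $1\le i\le d$ let $z_i=\mathbf 1[x_i\ne x_0]$, and write $|z|=\sum_i z_i$. We use the points whose vector $z$ lies in one of the two disjoint sets

$$\mathcal A=\{z:|z|\le b\},\qquad\mathcal B=\{z:|z|\ge d-t\}.$$

The label is $x_0$ on $\mathcal A$ and $-x_0$ on $\mathcal B$.

Call a polynomial in $z$ *admissible* if it has degree at most $k$ and takes disjoint sets of values on $\mathcal A$ and $\mathcal B$.

**Lemma 4.** *Let $\mu$ be a distribution on $\mathcal A$ such that $\mu(P=v)\le\pi$ for every admissible $P$ and every real $v$. Then*

$$\Delta_k(n,\gamma)\ge-\ln\big(\pi+8/\sqrt n\big)-\ln2 .$$

*Proof.* We first check the margin. Give each of the stumps $x_1,\dots,x_d$ weight $p/(d-t)$. Since $t\le b$ and $d-t\ge\lambda b$, these weights sum to at most $p(1+1/\lambda)=1$. Give the remaining weight to $x_0$. On $\mathcal A$, the wrong stumps weigh at most $pb/(\lambda b)=q$. On $\mathcal B$, the correct stumps weigh at least $p$. So the margin is at least $\gamma$.

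The number of labelled points is $M\le4(ed/b)^b\le4(2e\lambda)^b\le4\sqrt n$. Let $\bar\mu$ be the law under which $x_0$ is uniform and $z\sim\mu$ independently.

Form $\mathcal S$ by taking $1+\lfloor(n-M)\bar\mu(\mathbf x)\rfloor$ copies of each of the $M$ points. Add at most $M$ further copies of any of them to reach size $n$. The empirical probability of any event then exceeds its $\bar\mu$-probability by at most $2M/n\le8/\sqrt n$.

For each value of $x_0$, a lossless depth-$k$ ensemble is an admissible polynomial in $z$. So every value of $F$ has empirical probability at most $\pi+8/\sqrt n$. The lemma follows from $H_{\mathcal S}(F\mid Y)\ge H_{\mathcal S}(F)-\ln2$. ∎

**Proof of Theorem 1.** Note that $\ln(2e\lambda)\le4\ln\lambda$. If $b<k^3$, then $\rho\le8k^3$, and the bound is trivial for large $C$. So assume $b\ge k^3$, and put

$$s=\lfloor b/k^3\rfloor,\qquad\beta=b/d\le1/2 .$$

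Then $k^2s\le t$, $\ s\ge\ln n/(32k^3\ln\lambda)$ and $\beta^k\ge\lambda^{-k}/e$. Therefore

$$s\beta^k\ge\frac{\rho}{32e\,k^3}. \tag{3}$$

Let $z$ have independent Bernoulli($\beta$) coordinates, and let $P$ be admissible. Fixing at most $t$ coordinates cannot make $P$ constant. Indeed, completing them with zeros gives a point of $\mathcal A$, while completing them with ones gives a point of $\mathcal B$.

Expose coordinates in rounds. If the current restriction of $P$ has $s$ pairwise disjoint monomials of its top degree, stop. Otherwise, expose the variables of a maximal disjoint family of such monomials. There are fewer than $ks$ of these variables, and they meet every top-degree monomial, so the degree falls.

There can be at most $k$ rounds, exposing at most $k^2s\le t$ coordinates in total. Hence the restriction never becomes constant, and the process stops with $s$ disjoint top-degree monomials.

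Treat the variable sets of these monomials as blocks, and condition on all other coordinates. Whatever is assigned outside a block, the coefficient of its monomial is unchanged, because that monomial has top degree. So for any $v$, some assignment to the block makes $P\ne v$. As $\beta\le1/2$, this assignment has probability at least $\beta^k$. Lemma 3, applied to $P-v$ and averaged over the conditioning, gives

$$\Pr[P(z)=v]\le K_k(s\beta^k)^{-1/2}.$$

A binomial distribution with integer mean has that mean as a median, so $\Pr[z\in\mathcal A]\ge1/2$. Let $\mu$ be the law of $z$ given $z\in\mathcal A$. Lemma 4 applies with $\pi=2K_k(s\beta^k)^{-1/2}$. By (3) and $\rho\le n$,

$$\pi+8/\sqrt n=O\big(K_kk^{3/2}\rho^{-1/2}\big),$$

which proves the theorem. ∎

**Remark 1.** On these datasets an exact LMC is constant on $\mathcal A$ for each value of $x_0$. A polynomial of degree at most $b$ that is constant on $\mathcal A$ is constant everywhere. So an exact LMC needs depth greater than $b$, which is $\Omega(\ln n)$ for fixed $\gamma$.

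**Proof of Proposition 1.** Draw $T=\lceil4\gamma^{-2}\ln n\rceil$ stumps from $\nu$. By Hoeffding's inequality, their sum fails to have the correct sign on a given example with probability at most $n^{-2}$. So some such sum has zero training error. It takes at most $T+1$ values, which proves the upper bound.

For the lower bound we may assume that $\gamma\ge1/3$ and that $n$ is large. Use the construction above with $k=1$, so that $t=b$. Let $P(z)=c+\sum_iw_iz_i$ be admissible. No set of $d-b$ or more weights sums to zero, since otherwise $P$ would take the value $P(0)$ on $\mathcal B$.

Starting from $z=0$, switch on the coordinates in a uniformly random order. Let $S_0,\dots,S_d$ be the successive values of $P$. Put $m=\lfloor b/4\rfloor$, and condition on the first $j\le m$ coordinates chosen.

Erase the loops of the walk $S_j,\dots,S_d$. The erased steps sum to zero, so more than $b-j$ steps survive. The walk therefore visits at least $3b/4$ distinct values. Considering the last visit to each, we find at least $b/2$ times $i\in[j,d-m]$ with

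$$S_i\notin\{S_{i+1},\dots,S_{i+m}\}.$$

By exchangeability, this event has the same conditional probability for each of these at most $d$ times. At $i=j$, its probability is thus at least $b/(2d)\ge1/(4\lambda)$.

So each visit to a value $v$ during times $0,\dots,m$ is the last such visit with conditional probability at least $1/(4\lambda)$. The expected number of visits is at most $4\lambda$. Let $\mu$ be the law of $z$ at a uniformly random time in $\{0,\dots,m\}$. Lemma 4 applies with $\pi=4\lambda/(m+1)=O_\gamma(1/\ln n)$. ∎

#### A3. The compressing ensembles

Both constructions combine a guess $R$ of the label with an integer count $G$. Let $h_2$ be the binary entropy function, and put

$$\psi(v)=\inf_{\theta>0}\Big\{\theta v+\ln\big(1+\sqrt{\pi/\theta}\big)\Big\},$$

where $\pi$ now denotes the usual constant. Taking $\theta=1/v$ shows that $\psi(v)\le\frac12\ln(1+v)+O(1)$. Taking $\theta=v^{-1/2}$ shows that $\psi(v)\to0$ as $v\to0$.

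**Lemma 5.** *Suppose that a random construction produces functions $R$ and $G$ with values in $\{-1,1\}$ and $\{-T,\dots,T\}$, a model $f$ that is a function of $(R,G)$, and a set of "typical" examples on which $R=y$. Assume that:*

- *$f$ is lossless with probability greater than $2/3$;*
- *each example is atypical with probability at most $\delta\le1/6$;*
- *each example satisfies $\mathbb E[G^2\mathbf 1_{\rm typical}]\le v$.*

*Then some outcome is lossless and has*

$$H_{\mathcal S}(F\mid Y)\le h_2(3\delta)+3\delta\ln(4T+2)+\psi(3v).$$

*Proof.* Let $B$ indicate that an example is atypical, and let $G'=(1-B)G$. By Markov's inequality, there is a lossless outcome in which the averages of $B$ and $G'^2$ over $\mathcal S$ are at most $3\delta$ and $3v$.

Given $Y$, the score is determined by $B$, by $G'$ and, when $B=1$, by the pair $(R,G)$. The indicator $B$ contributes at most $h_2(3\delta)$, and the pair contributes at most $3\delta\ln(4T+2)$.

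For $G'$, apply Gibbs' inequality against the law on $\mathbb Z$ proportional to $e^{-\theta j^2}$. Its normalizing constant is at most $1+\sqrt{\pi/\theta}$, so $H_{\mathcal S}(G')\le\psi(3v)$. ∎

**Proof of Theorem 2.** Let $n$ be large, and let $m$ be the least odd integer with $m\ge k^{3/4}$. Put

$$k_2=\big\lceil k/\sqrt{\ln k}\,\big\rceil,\qquad k_1=k-m-k_2,\qquad c=(\gamma/2)^{k_2},$$

$$T=\Big\lceil\frac{100\ln n}{c^2p^{k_1}}\Big\rceil,\qquad\tau=\tfrac12Tcp^{k_1}.$$

Then $k_1=k-o(k)$, $\ c=e^{-o(k)}$, $\ T=e^{O(k)}=(\ln n)^{O(1)}$ and $\tau\ge50\ln n$.

*The ensemble.* Draw pilot stumps $g_1,\dots,g_m$ independently from $\nu$, and let $R$ be their majority. For a stump $h$, let $e_h(\mathbf x)=\mathbf 1[h(\mathbf x)\ne R(\mathbf x)]$. Given the pilot, define the random function

$$\xi=\prod_{i=1}^{k_1}e_{h_i}\ \prod_{i=1}^{k_2}\big(e_{h_i'}-e_{g_{a_i}}\big).$$

Here $h_i,h_i'\sim\nu$, the indices $a_i$ are uniform in $[m]$, and all these choices are independent. Let $G$ be the sum of $T$ conditionally independent copies of $\xi$, and set

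$$f=R\cdot(\tau-G).$$

Each term $R\xi$ depends on at most $m+k_1+k_2=k$ stumps. So $f$ is an ensemble of $T+1$ depth-$k$ trees.

Fix an example and condition on the pilot. Write $u=\mathbb E_{h\sim\nu}e_h$ and $\hat u=\frac1m\sum_ie_{g_i}$, so that $\hat u<1/2$. Then

$$|\xi|\le1,\qquad\mathbb E\xi=u^{k_1}(u-\hat u)^{k_2},\qquad\mathbb E\xi^2\le u^{k_1}. \tag{4}$$

*Zero training error.* Suppose first that $R\ne y$. Then $u\ge p$ and $u-\hat u\ge\gamma/2$. Hence $\mathbb EG\ge Tcu^{k_1}\ge2\tau$. Bernstein's inequality gives

$$\Pr[G\le\tau]\le\exp\Big(-\frac{(Tcu^{k_1}/2)^2}{2\,(Tu^{k_1}+Tcu^{k_1}/3)}\Big)\le\exp\Big(-\frac3{32}Tc^2p^{k_1}\Big)\le n^{-2}.$$

Suppose instead that $R=y$. Then $u\le q$, and $G$ is at most a binomial variable with mean at most $Tq^{k_1}$. Since $\lambda^{-k_1}/c\to0$, this mean is at most $\tau/6$. The Chernoff bound gives $\Pr[G\ge\tau]\le2^{-\tau}\le n^{-2}$.

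By a union bound, with probability at least $1-1/n$ we have $yf(\mathbf x)>0$ on every example.

*Compression.* Let $\epsilon=k^{-1/4}$. Call an example typical if the fraction of pilot stumps that err on it is within $\epsilon$ of $\Pr_{h\sim\nu}[h(\mathbf x)\ne y]$. By Hoeffding's inequality, an example is atypical with probability at most $\delta=2\exp(-2k^{1/4})$.

Since $\epsilon<\gamma/2$, a typical example has $R=y$, $\ u\le q$ and $|u-\hat u|\le\epsilon$. By (4),

$$\mathbb E[G^2\mathbf 1_{\rm typical}]\le Tq^{k_1}+\big(Tq^{k_1}\epsilon^{k_2}\big)^2\le2Tq^{k_1}=:v .$$

The last inequality holds because $T\epsilon^{2k_2}\le\exp\big(O(k)-\frac12k\sqrt{\ln k}\big)\le1$. Moreover,

$$v=\lambda^{-k}e^{o(k)}\ln n=(\ln n)^{1-2\alpha\kappa+o(1)}.$$

Apply Lemma 5, choosing the outcome within the event of zero training error, as its proof allows. The first two terms of the bound tend to zero, since $\ln T=O(k)$. The third is at most $\frac12\ln(1+3v)+O(1)$, and it tends to zero when $2\alpha\kappa>1$. ∎

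**Proof of Theorem 4.** Suppose that $(1-\gamma_n)/\varepsilon_n\to\infty$. By monotonicity we may replace $\gamma_n$ with $\max(\gamma_n,1/3)$. Then $\lambda=o(1/\varepsilon_n)$, so $\lambda^k\ln\lambda=o(\ln n)$. Thus $\rho\to\infty$, and Theorem 1 applies.

Now suppose that $(1-\gamma_n)/\varepsilon_n\to0$. We may assume $\gamma_n<1$. Then $\lambda\varepsilon_n\to\infty$, so $\lambda\to\infty$ and $\rho\to0$. Put $T=\lceil8\ln n/\ln\lambda\rceil$. Since $q\le1/\lambda$,

$$Tq^k\le8\rho+q^k\to0 .$$

Draw stumps $R$ and $h_{ji}$, for $j\le T$ and $i\le k$, independently from $\nu$. Let $G$ count the indices $j$ for which all of $h_{j1},\dots,h_{jk}$ disagree with $R$. Set

$$f=R+4\sum_{j=1}^T\prod_{i=1}^k\frac{h_{ji}-R}2=R+4(-R)^kG .$$

Expanding the products writes $f$ as a linear combination of products of at most $k$ stumps. So $f$ is a depth-$k$ ensemble. Its value modulo 4 determines $R$, and hence its value determines $G$.

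Fix an example and condition on $R$. If $R=y$, each index is counted with probability at most $q^k\le kq$. If $R\ne y$, each index fails to be counted with probability at most $kq$. So $G<T/2$ in the first case and $G>T/2$ in the second, except with probability at most

$$(4kq)^{T/2}\le\lambda^{-T/4}\le n^{-2}$$

for large $n$. Hence, with probability at least $1-1/n$, the score determines the label on all of $\mathcal S$.

Call an example typical if $R=y$. Lemma 5 applies with $\delta=q$ and $v=Tq^k+(Tq^k)^2$, both of which tend to zero. For large $n$ we have $T\le q^{-k}$, so $q\ln(4T+2)\to0$ as well. Therefore $\Delta_k(n,\gamma_n)\to0$. ∎
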